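\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\x}{{\bs x}}
\newcommand{\y}{{\bs y}}
\newcommand{\uu}{{\bs u}}
\newcommand{\om}{{\bs\omega}}
\newcommand{\Sg}{{\bs\Sigma}}
\newcommand{\ep}{{\bs\varepsilon}}
\newcommand{\al}{{\bs\alpha}}
\newcommand{\K}{{\bs K}}
\newcommand{\I}{{\bs I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{An Entropy Threshold for Learned Total Sensitivity Kernels that Interpolate Noisy Data}
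\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Total sensitivity kernels (TSKs) learn one factor per input by minimizing the norm of an interpolant. We ask what this principle does with inert inputs when the $M$ evaluations are noisy. It does not prune them. It uses them to absorb the noise, and its success depends on their number. For periodic kernels whose univariate spectral measure has entropy $H$, we prove a sharp transition at dimension $d=\log M/\log(1+\e^{H})$. From above this dimension up to $d=M^{1-\nu}$, the learned interpolant is consistent without regularization, and the minimal objective estimates the noise variance $\sigma^2$. When $d$ is a smaller multiple of $\log M$, the squared error converges to $\sigma^2(1/\beta-1)$ for an explicit $\beta<1$. All factors, active and inert, then converge to the sigmoid of the R\'enyi entropy of order $\beta$. The proofs make no Gaussian universality assumption.
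\end{abstract}
\maketitle

\section{Introduction}

Suppose that a function $f$ of $d$ inputs must be approximated from $M$ noisy evaluations, and that most inputs are inert, meaning that $f$ does not depend on them. The usual advice is to identify these inputs and discard them. We ask what a method that learns input importance by norm minimization does with them, and whether it would be better off with fewer.

The method is the total sensitivity kernel (TSK) of Darges and Weidensager~\cite{DW}. Given a characteristic function $\phi$ and data $\y$ at points $\x^1,\dots,\x^M$, one sets
\begin{equation}\label{eq:tsk}
\kappa_\Sg(\x,\x')=\prod_{k=1}^d\big(1-\Sigma_k+\Sigma_k\phi(x_k-x_k')\big),\qquad
g_M(\Sg)=\y^\top\big(\kappa_\Sg(\x^i,\x^j)\big)_{i,j}^{-1}\,\y,
\end{equation}
and minimizes $g_M$ over the factors $\Sg\in(0,1)^d$. For exact data in fixed dimension, it is shown in~\cite{DW} that $g_M$ converges to the squared norm of $f$. Noise is left for future work. In that limit, raising the factor of an inert input only increases the norm, so the input is pruned. Noise changes the balance. An inert input separates the sample points and so makes the noise cheaper to interpolate. Since $g_M$ contains neither a noise variance nor a log-determinant, it is not clear whether the outcome is useful.

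Interpolation of noisy data has mostly been studied for prescribed features. In linear regression, many weak or irrelevant features act as a ridge penalty~\cite{BLLT,KLS}, and for Gaussian features every interpolant of nearly minimal norm can then be consistent~\cite{KZSS}. Laplace kernel interpolation is inconsistent in fixed dimension, even with a tuned bandwidth~\cite{RZ}, although kernels with a deliberately added narrow spike can be consistent~\cite{Haas}. When $M$ is a power of $d$, inner product kernels are well understood, with peaks of the error at integer powers~\cite{Mis,BS}. Rates for product kernels with a ridge penalty have recently been obtained in the same regime~\cite{ZLCL}.

Less is known between fixed and polynomial dimension. There is a formula that predicts the error from the kernel eigenvalues, but its proofs concern a prescribed kernel and assume concentration properties of the eigenfunctions~\cite{CM,MS}. Taking this formula as an ansatz, Medvedev, Vardi and Srebro~\cite{MVS} found consistency for a Gaussian kernel along a sequence with $d=\exp\sqrt{\log M}$, and inconsistency for a class of inner product kernels at $d=\log_2M$. Theirs is the closest work to ours.

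We determine the behavior of the learned TSK interpolant $f^*$ for periodic $\phi$. Let $\tau$ be the spectral measure of $\phi$, let $H(\tau)$ be its entropy, and suppose that $(\log M)/d\to R$. Theorems~\ref{thm:benign} and~\ref{thm:tempered} show that, in probability,
\[
\|f^*-f\|_2^2\longrightarrow
\begin{cases}
0,&R<R_c,\\
\sigma^2(1/\beta-1),&R>R_c,
\end{cases}
\qquad R_c=\log\big(1+\e^{H(\tau)}\big).
\]
Here $\sigma^2$ is the noise variance, and $\beta<1$ solves an explicit scalar equation. The limit increases with $R$, so discarding a fraction of the inert inputs never lowers it and may raise it. The first case includes $R=0$, so the learned kernel is consistent also when $M\asymp d^k$ for an integer $k\ge2$. In the second case all factors have one common limit that does not depend on $f$. These results locate the threshold for consistency in logarithmic dimension, including its constant, without an ansatz and for a kernel that is fitted to the same noisy data.

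\subsubsection*{Structure of this work}
Section~\ref{sec:background} fixes the setting and the entropies involved. Section~\ref{sec:theory} proves estimates for random periodic kernel matrices. Section~\ref{sec:learning} applies them to the learned factors and contains the two main theorems. Section~\ref{sec:case} evaluates the formulas for Korobov kernels.

\section{Background}\label{sec:background}
Vectors and matrices are bold, $[d]=\{1,\dots,d\}$, and $|\cdot|$ is the Euclidean norm. The torus $\T=\R/2\pi\Z$ carries the uniform probability measure. Limits refer to $M\to\infty$, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ do not depend on $M$ and may change from line to line. We use the inequalities of Efron--Stein, McDiarmid, Bernstein and Cram\'er--Chernoff in their standard forms~\cite{BLM}.

\subsection{Weighted spaces on the torus}
A \emph{weight} is an even summable function $w\colon\Z^d\to[0,\infty)$. It defines a kernel, a kernel matrix and a reproducing kernel Hilbert space norm by
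\[
k_w(\x)=\sum_\om w(\om)\e^{\im\langle\om,\x\rangle},\qquad
\K[w]=\big(k_w(\x^i-\x^j)\big)_{i,j=1}^M,\qquad
\|h\|_w^2=\sum_\om\frac{|\hat h(\om)|^2}{w(\om)}.
\]
We write $h(X)=(h(\x^i))_{i=1}^M$ and $\|h\|_M=|h(X)|/\sqrt M$. The matrix $\K[w]$ increases with $w$ in the semidefinite order. If $w>0$ and the points are distinct, then $\K[w]$ is invertible, and $\y^\top\K[w]^{-1}\y$ is the minimum of $\|h\|_w^2$ subject to $h(X)=\y$.

Let $\phi$ be the characteristic function of a probability measure $\tau$ on $\Z$ with $\tau(0)=0$. The TSK~\eqref{eq:tsk} belongs to the spike-and-slab weight
\[
\tau_\Sg=\tau_{\Sigma_1}\otimes\dots\otimes\tau_{\Sigma_d},\qquad \tau_s=(1-s)\delta_0+s\tau,
\]
and we abbreviate its norm by $\|\cdot\|_\Sg$. For $\uu\subseteq[d]$, the ANOVA term $h_\uu$ consists of the frequencies of $h$ with support $\uu$. Let $\|h_\uu\|_\uu$ be its norm for the kernel $\prod_{k\in\uu}\phi(x_k-x_k')$. Then $\|h\|_\Sg^2=\sum_\uu\|h_\uu\|_\uu^2/\gamma_\uu$, where the numbers $\gamma_\uu=\prod_{k\in\uu}\Sigma_k\prod_{k\notin\uu}(1-\Sigma_k)$ sum to one. By the Cauchy--Schwarz inequality,
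\begin{equation}\label{eq:plus}
\|\hat h\|_1\le\|h\|_+\coloneqq\sum_\uu\|h_\uu\|_\uu\le\|h\|_\Sg\qquad\text{for all }\Sg\in[0,1]^d.
\end{equation}

\subsection{The learning problem}
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The measure $\tau$ is even, $\tau(0)=0$, and $\tau(j)>0$ for $j\ne0$. For some $\beta_0\in[0,1)$, the sum $S(\beta)=\sum_{j\ne0}\tau(j)^\beta$ is finite for $\beta>\beta_0$ and tends to infinity as $\beta\downarrow\beta_0$. Two of the numbers $\log(\tau(j)/\tau(1))$, denoted $\ell_1$ and $\ell_2$, are linearly independent over $\mathbb Q$.
\item[(A2)] The target $f$ is a fixed real function of the first $r$ inputs, and $\|f\|_+<\infty$. Equivalently, it lies in the TSK space. The method is not told which inputs are active.
\item[(A3)] The points $\x^i$ are independent and uniform on $\T^d$. The data are $\y=f(X)+\ep$, where $\ep\sim\mc N(0,\sigma^2\I)$ is independent of the points and $\sigma>0$.
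\item[(A4)] We have $(\log M)/d\to R\in[0,\infty)$ and $d\le M^{1-\nu}$ for a fixed $\nu>0$.
\end{itemize}

\begin{definition}
Let $f_\Sg$ be the interpolant of $\y$ with minimal norm $\|\cdot\|_\Sg$. The \emph{learned factors} are any measurable $\Sg^*\in(0,1)^d$ with $g_M(\Sg^*)\le\inf g_M+1$. The \emph{learned interpolant} is $f^*=f_{\Sg^*}$.
\end{definition}

The tolerance is there because the infimum need not be attained. We handle the dependence of $\Sg^*$ on the data with the grid $\mc G=\{0,M^{-2},2M^{-2},\dots,1\}^d$, which satisfies $\log\#\mc G=O(d\log M)$. Given $\Sg$, let $\Sg'\in\mc G$ be obtained by rounding each $(1-M^{-2})\Sigma_k$ up. Then $\Sigma_k'\ge(1-M^{-2})\Sigma_k$ and $1-\Sigma_k'\ge(1-M^{-2})(1-\Sigma_k)$, so that
\begin{equation}\label{eq:grid}
\tau_{\Sg'}\ge(1-1/M)\,\tau_\Sg .
\end{equation}

\subsection{Entropies of spike-and-slab measures}
Let $H$ denote Shannon entropy. The R\'enyi entropies of $\tau$ are $H_\beta=\log S(\beta)/(1-\beta)$, with $H_1=H(\tau)$. Put
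\[
s_\beta=\frac1{1+\e^{-H_\beta}},\qquad R_c=\log(1+\e^{H_1}).
\]
A direct calculation gives
\begin{equation}\label{eq:shannon}
H(\tau_s)=-\log(1-s)+s\Big(H_1-\log\frac s{1-s}\Big),\qquad \max_sH(\tau_s)=H(\tau_{s_1})=R_c .
\end{equation}
For $\beta\in(\beta_0,1)$ define the tilted measures
\[
q_{\beta,s}=\frac{\tau_s^\beta}{Z_\beta(s)},\qquad Z_\beta(s)=(1-s)^\beta+s^\beta S(\beta).
\]
The function $Z_\beta\ge1$ is strongly concave on $[0,1]$. Its maximizer is $s_\beta$, and $Z_\beta(s_\beta)=(1-s_\beta)^{\beta-1}$. Let $\mu_\beta(s)$ and $V_\beta(s)$ be the mean and variance of $\log\tau_s$ under $q_{\beta,s}$. They are the first two $\beta$-derivatives of $\log Z_\beta(s)$. Hence $H(q_{\beta,s})=\log Z_\beta(s)-\beta\mu_\beta(s)$ decreases strictly in $\beta$ when $s>0$.

\begin{lemma}\label{lem:rate}
The function $\mc R(\beta)\coloneqq H(q_{\beta,s_\beta})$ is a continuous decreasing bijection from $(\beta_0,1)$ to $(R_c,\infty)$, and $\mc R(\beta)>-\log(1-s_\beta)$.
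\end{lemma}
\begin{proof}
The function $\psi(\beta)=\log Z_\beta(s_\beta)$ is smooth. It is strictly convex, being an attained maximum of strictly convex functions, and $\psi'=\mu_\beta(s_\beta)$ because $s_\beta$ is a critical point. So $\mc R=\psi-\beta\psi'$ decreases strictly. The relative entropy of $q_{\beta,s_\beta}$ with respect to $\tau_{s_\beta}$ is positive and equals
\[
-\mc R(\beta)-\mu_\beta(s_\beta)=\frac{1-\beta}{\beta}\big(\mc R(\beta)+\log(1-s_\beta)\big).
\]
This proves the inequality. As $\beta\downarrow\beta_0$ we have $s_\beta\to1$, and hence $\mc R\to\infty$. As $\beta\uparrow1$ we have $\mc R\to H(\tau_{s_1})=R_c$.
\end{proof}

\section{Theory of random periodic kernel matrices}\label{sec:theory}

\subsection{Resolvent estimates}
For a weight $w$ and $\eta>0$, let
\[
m(w,\eta)=\frac1M\,\E\tr(\K[w]+\eta\I)^{-1}.
\]
Let $\K'$ be the kernel matrix of $\x^2,\dots,\x^M$, and let $\bs k=(k_w(\x^i-\x^1))_{i\ge2}$. The Schur complement formula gives
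\begin{equation}\label{eq:schur}
m(w,\eta)=\E\frac1{\eta+v},\qquad v=\|w\|_1-\bs k^\top(\K'+\eta\I)^{-1}\bs k\ge0 .
\end{equation}
We will use the following consequence of interlacing. If two positive semidefinite matrices differ by a matrix of rank $j$, then their numbers of eigenvalues in a half-line differ by at most $j$, and the traces of $(\,\cdot+\eta\I)^{-1}$ differ by at most $j/\eta$. Moving one sample point is a perturbation of rank at most two.

\begin{lemma}\label{lem:conc}
Let $0<\delta\le1$, $\bs Q=M^{-1}(\K[w]+\eta\I)^{-1}$ and $m=m(w,\eta)$. Each of the inequalities
\[
|\ep^\top\bs Q\ep-\sigma^2m|\le\sigma^2\delta/\eta,\qquad \y^\top\bs Q\y\ge\sigma^2(m-\delta/\eta)
\]
fails with probability at most $4\e^{-cM\delta^2}$, where $c$ is an absolute constant.
\end{lemma}
\begin{proof}
For the first, apply McDiarmid's inequality to $\tr\bs Q$. Then apply Bernstein's inequality to the Gaussian quadratic form, conditionally on the points, using $\|\bs Q\|\le1/(M\eta)$. The second follows from the first by Anderson's inequality~\cite{And}: translating a symmetric convex set does not increase its centered Gaussian measure.
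\end{proof}

If $w$ is a probability measure, then $m(w,\eta)\ge1/(1+\eta)$. The next lemma shows that near equality forces almost all mass onto atoms much smaller than $1/M$.

\begin{lemma}\label{lem:chi}
Let $p$ be a weight of total mass one, and let $\chi(p)=\sum_\om p(\om)\min\{1,Mp(\om)\}$. For $M\ge2$ and $\eta\le1$,
\[
m(p,\eta)\ge\frac1{1+\eta-\chi(p)/5}.
\]
\end{lemma}
\begin{proof}
Put $n=M-1$, $w=p/(2+np)$ and $\al=(k_w(\x^i-\x^1))_{i\ge2}$. With $v$, $\bs k$ and $\K'$ formed from $p$, we have $1-v\ge2\al^\top\bs k-\al^\top(\K'+\eta\I)\al$. Taking expectations,
\[
1-\E v\ge n\sum_\om\big(2wp-(1+\eta)w^2-(n-1)w^2p\big)\ge\sum_\om\frac{np^2}{2+np}\ge\frac{\chi(p)}5 .
\]
Now apply Jensen's inequality in~\eqref{eq:schur}.
\end{proof}

Exact asymptotics require the Marchenko--Pastur equation for $m$. A Marchenko--Pastur limit for Fourier matrices on a box of frequencies in growing dimension was found in~\cite{NCV}. We need general weights and a polynomial error. We follow the usual leave-one-out argument~\cite{BZ}, but replace its hypothesis on quadratic forms by translation invariance and a bound on the additive energy
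\[
\mc E(w)=M\|w*w\|_2^2=M\sum_{\om_1+\dots+\om_4=0}w(\om_1)\cdots w(\om_4).
\]

\begin{proposition}\label{prop:mp}
Let $\Lambda\ge\max\{1,\|w\|_1,M\|w\|_\infty,1/\eta\}$. Then $m=m(w,\eta)$ satisfies
\[
\Big|1-\eta m-\sum_\om\frac{mw(\om)}{1+Mmw(\om)}\Big|\le2\Lambda^8\big(\mc E(w)^{1/6}+1/M\big).
\]
\end{proposition}
\begin{proof}
Let $z(\x)=(\sqrt{w(\om)}\,\e^{\im\langle\om,\x\rangle})_\om\in\ell_2(\Z^d)$ and $z_i=z(\x^i)$. Then $|z_i|^2\le\Lambda$, and $W=\E z_iz_i^*$ is diagonal with entries $w$. Put $G=(I+\eta^{-1}\sum_iz_iz_i^*)^{-1}$, and let subscripts on $G$ indicate omitted terms of the sum. All these operators lie between $0$ and $I$. The Woodbury formula gives $v=z_1^*G_1z_1$.

\textbf{A fourth moment bound:}
Suppose $\|h\|_w=1$, so that $p=|\hat h|^2/w$ has mass one. By Cauchy--Schwarz, $|\hat h*\hat h|^2$ is bounded pointwise both by $\|h\|_2^4\le\|w\|_\infty^2$ and by $(w*w)(p*p)$. Combine these bounds with exponents $1/3$ and $2/3$, and use H\"older's inequality:
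\[
\|h\|_4^4=\sum|\hat h*\hat h|^2\le\|w\|_\infty^{2/3}\sum(w*w)^{2/3}(p*p)^{2/3}\le\|w\|_\infty^{2/3}\|w*w\|_2^{2/3}\le\frac{\Lambda\,\mc E(w)^{1/3}}M .
\]

\textbf{The variance of $v$:}
Since $v$ depends only on differences of points, its law is unchanged if we set $\x^1=0$. By the Sherman--Morrison formula, omitting $\x^2$ changes $v$ by at most $|h(\x^2)|^2/\eta$, where $h(\x)=z(0)^*G_{1,2}z(\x)$. This function is independent of $\x^2$, and $\|h\|_w^2\le\Lambda$. The Efron--Stein inequality yields
\[
\Var v\le M\eta^{-2}\,\E\|h\|_4^4\le\Lambda^5\mc E(w)^{1/3}.
\]

\textbf{The equation:}
Write $\varsigma=\sqrt{\Var v}$. From~\eqref{eq:schur} we get $m\le\Lambda$ and
\[
\E\big|(\eta+v)^{-1}-m\big|\le\Lambda^2\varsigma,\qquad |m(\eta+\E v)-1|\le\Lambda\varsigma .
\]
Let $B=W(I+MmW)^{-1}$, so that $\|B\|\le\Lambda/M$. Multiply the identity $I-G=\sum_iG_iz_iz_i^*/(\eta+z_i^*G_iz_i)$ by $B$ and take expected traces. Replacing $(\eta+v)^{-1}$ by $m$ gives
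\[
\big|\tr B-\E\tr(BG)-Mm\,\E\tr(WBG_1)\big|\le\Lambda^4\varsigma .
\]
The operator $G_1-G$ has rank one and norm at most one, so replacing $G$ by $G_1$ costs at most $\Lambda/M$. Since $B+MmWB=W$ and $\E\tr(WG_1)=\E v$, we obtain $|\tr B-\E v|\le\Lambda^4\varsigma+\Lambda/M$. Therefore $|1-\eta m-m\tr B|\le2\Lambda^5\varsigma+\Lambda^2/M$, which implies the claim.
\end{proof}

\subsection{Stability of interpolation}
The first result of this subsection shows that a product measure with small atoms has a kernel matrix close to the identity.

\begin{lemma}\label{lem:identity}
Let $q$ be a fixed even probability measure on $\Z$ with full support, and let $d\ge c\log M$. Suppose that $T=-T\subseteq\Z^d$ satisfies $q^{\otimes d}(T)\ge1-M^{-c}$, and that $q^{\otimes d}\le M^{-1-c}$ on $T$. Then $\|\K[q^{\otimes d}1_T]-\I\|\le M^{-c'}$ w.h.p.\ for some $c'>0$.
\end{lemma}
\begin{proof}
Put $w=q^{\otimes d}1_T$, and let $\bs\Delta$ be the off-diagonal part of $\K[w]$. It suffices to show that $\E\tr\bs\Delta^{2\ell}=O(1/M)$ for one fixed $\ell$. The trace is a sum over closed walks of length $2\ell$ without loops. At most $C_\ell M^n$ of these visit exactly $n$ points.

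Expand each factor of such a walk in its Fourier series. A term has nonzero expectation only if the frequencies balance at each of the $n$ points. The frequencies on a spanning tree of the walk are then determined by the others. So the expectation is at most $\|w\|_\infty^{n-1}\le M^{-(1+c)(n-1)}$. Walks with $n\ge n_0\coloneqq1+2/c$ therefore contribute $O(1/M)$.

For each remaining walk, H\"older's inequality gives the bound
\[
\int|k_w|^{2\ell}\le4^\ell\Big[\Big(\int_\T|k_q|^{2\ell}\Big)^d+M^{-2c\ell}\Big].
\]
Since $|k_q|<1$ away from $0$, the univariate integral tends to zero as $\ell\to\infty$. For large $\ell$ the bound is thus $O(M^{-n_0-1})$.
\end{proof}

The second result bounds the $L_2$ norm by the values at the sample points. It does not involve $\Sg$, so it applies to learned factors.

\begin{lemma}\label{lem:sampling}
W.h.p., every $h$ with $\|h\|_+<\infty$ satisfies
\begin{equation}\label{eq:samp1}
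\|h\|_2\le2\|h\|_M+\frac{\log^9M}{\sqrt M}\,\|h\|_+ .
\end{equation}
If $d\le\log^2M$, then also
\begin{equation}\label{eq:samp2}
\|h\|_2\le2\|h\|_M+\frac{\log^9M}{\sqrt M}\,\|\hat h\|_1+\e^{-c\log^2M}\|h\|_+ .
\end{equation}
\end{lemma}
\begin{proof}
We use the restricted isometry property of bounded orthonormal systems~\cite[Theorem 12.31]{FR}. If $U\subset\Z^d$ has $N$ elements and $M\ge Cn\log^4N$, then with probability at least $1-N^{-\log^3N}$ we have $\frac12\|h\|_2^2\le\|h\|_M^2\le\frac32\|h\|_2^2$ for every $h$ with at most $n$ frequencies, all in $U$.

Let $\ell=\lceil\log^2M\rceil$. Let $U$ consist of the frequencies with at most $\ell$ nonzero entries, each satisfying $\tau(\omega_k)\ge\e^{-\ell}$. Then $N\to\infty$ and $N\le(1+d\e^\ell)^\ell$, so we may take $n\asymp M/\log^{16}M$. Split $h=h'+h''+h'''$. Here $h'$ contains the frequencies in $U$, $h'''$ contains the ANOVA terms of order greater than $\ell$, and $h''$ is the rest.

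As usual in compressive sensing, sort the coefficients of $h'$ by decreasing modulus into blocks of length $n$. The $L_2$ norms of all blocks after the first sum to at most $\|\hat h\|_1/\sqrt n$. Applying the isometry property to each block gives
\[
\|h'\|_2\le2\|h'\|_M+3\|\hat h\|_1/\sqrt n .
\]
For fixed $\beta\in(\beta_0,1)$, the atoms of $\tau$ smaller than $\e^{-\ell}$ have total mass at most $S(\beta)\e^{-(1-\beta)\ell}$. Cauchy--Schwarz in each ANOVA term then gives $\|h''\|_\infty\le\e^{-c\ell}\|h\|_+$. If $d\le\ell$, then $h'''=0$, and~\eqref{eq:samp2} follows.

For~\eqref{eq:samp1}, note that $\tau\le1/2$ implies $\|h'''\|_2\le2^{-\ell/2}\|h\|_+$. Next fix $i$ and a set $\uu$ of size $\ell$. Given $\x^i$, the variables $\prod_{k\in\uu}|\phi(x^i_k-x^j_k)|$, $j\ne i$, are independent, lie in $[0,1]$, and have mean $\|\phi\|_1^\ell\le1/M$. The exponential of their sum has mean at most $\e^{\e-1}$, so the sum exceeds $\log^4M$ with probability at most $6\e^{-\log^4M}$. There are at most $Md^\ell=\e^{O(\log^3M)}$ pairs $(i,\uu)$, and enlarging $\uu$ only decreases the sum. By Gershgorin's theorem, w.h.p.\ the kernel matrices of all ANOVA terms of order at least $\ell$ have norm at most $1+\log^4M$. Hence $\|h'''\|_M\le2M^{-1/2}\log^2M\,\|h\|_+$, and~\eqref{eq:samp1} follows with the help of~\eqref{eq:plus}.
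\end{proof}

\section{Weight learning from noisy data}\label{sec:learning}

\subsection{Many inputs: consistency}
When $R<R_c$, some choice of factors interpolates the data with squared norm about $\sigma^2M$. We show that no choice does substantially better, and that an interpolant with this norm must spend almost all of it on narrow spikes at the sample points.

\begin{theorem}\label{thm:benign}
Assume \textup{(A1)--(A4)} and $R<R_c$. There is $c>0$ such that w.h.p.
\[
\|f^*-f\|_2\le M^{-c},\qquad\Big|\frac{g_M(\Sg^*)}M-\sigma^2\Big|\le M^{-c},\qquad\sum_{k=1}^dH(\tau_{\Sigma_k^*})\ge\log M .
\]
\end{theorem}
\begin{proof}
\textbf{An upper bound on the objective:}
Choose $s\in(0,s_1)$ with $H(\tau_s)>R$. By~\eqref{eq:shannon} there are numbers
\[
\max\{R,-\log(1-s)\}<R'<R''<H(\tau_s).
\]
Let $d'=\lceil(\log M)/R'\rceil$, so that $r\le d'\le d$ for large $M$. Let $\Sg^0$ have its first $d'$ entries equal to $s$ and the others equal to $M^{-2}$. Then $\tau_{\Sg^0}\ge(1-1/M)\,\tau_s^{\otimes d'}\otimes\delta_0^{\otimes(d-d')}$. In particular $\|f\|_{\Sg^0}^2\le C(1-s)^{-d'}\le M^{1-c}$.

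By the Cram\'er--Chernoff bound, the set $T=\{\tau_s^{\otimes d'}\le\e^{-d'R''}\}$ satisfies the hypotheses of Lemma~\ref{lem:identity} in dimension $d'$. So $\K[\tau_{\Sg^0}]\succeq(1-M^{-c})\I$ w.h.p. Adding $f$ to the minimum-norm interpolant of $\ep$, we find that w.h.p.
\begin{equation}\label{eq:upper}
g_M(\Sg^*)\le g_M(\Sg^0)+1\le\sigma^2M(1+M^{-c}).
\end{equation}

\textbf{The learned spectral measure:}
Let $\eta=M^{-\nu/6}$. Since $M\eta^4/(d\log M)\to\infty$, Lemma~\ref{lem:conc} with deviation $\eta^2$ holds w.h.p.\ at all grid points simultaneously. Let $p=\tau_{\Sg'}$, where $\Sg'$ is the grid point associated with $\Sg^*$. By~\eqref{eq:grid} and Lemma~\ref{lem:chi},
\[
\frac{g_M(\Sg^*)}M\ge\Big(1-\frac1M\Big)\sigma^2\Big(\frac1{1+\eta-\chi(p)/5}-\eta\Big).
\]
Together with~\eqref{eq:upper}, this proves the second claim and shows that $\chi(p)\le M^{-c}$. Thus we can fix $\delta=M^{-c_1}$, with $0<c_1<\nu/4$, such that w.h.p.
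\[
\chi(p)\le\delta^{12},\qquad\|f^*\|_p^2\le\sigma^2M(1+\delta).
\]
The set $A=\{Mp>\delta^4\}$ has $p(A)\le\delta^8$ and $\#A\le\delta^4M$. Since $\tau_{\Sg^*}\le2p$, the entropy of $\tau_{\Sg^*}$ is at least $(1-2\delta^8)\log(M/(2\delta^4))\ge\log M$. This is the third claim.

\textbf{Projecting the noise:}
Consider any fixed grid point with $\chi(p)\le\delta^{12}$, and put $w=p1_{A^c}$. In the Frobenius norm,
\[
\E\|\K[w]-\I\|_F^2\le Mp(A)^2+M^2\|w\|_2^2\le2\delta^4M .
\]
So the expected number of eigenvalues of $\K[w]$ outside $[1-\delta,1+\delta]$ is at most $2\delta^2M$. By McDiarmid's inequality, their number is at most $3\delta^2M$ except with probability $\e^{-c\delta^4M}$.

Let $\mc V\subseteq\R^M$ be spanned by the corresponding eigenvectors, by $f(X)$, and by the vectors $h(X)$ for real $h$ with frequencies in $A$. This space depends only on the points, and its dimension is at most $5\delta^2M$. Let $\al$ be the projection of $\ep$ onto $\mc V^\perp$. Except with probability $C\e^{-c\delta^4M}$,
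\begin{equation}\label{eq:alpha}
|\ep-\al|=O(\delta\sqrt M),\qquad|\al|^2=\sigma^2M(1+O(\delta)),\qquad|\K[w]\al-\al|\le\delta|\al| .
\end{equation}
Because $c_1<\nu/4$, a union bound gives~\eqref{eq:alpha} w.h.p.\ for all such grid points. In particular it holds for the one associated with $\Sg^*$.

\textbf{The approximation error:}
Let $h_0=\sum_i\alpha_ik_w(\cdot-\x^i)$. Then $\|h_0\|_p^2=\al^\top\K[w]\al\le(1+\delta)|\al|^2$ and $\|h_0\|_2^2\le\|w\|_\infty\|h_0\|_p^2=O(\delta^4)$. Let $f^*_A$ be the part of $f^*$ with frequencies in $A$. Since $\al\perp\mc V$,
\[
\langle f^*,h_0\rangle_p=\al^\top\big(\y-f_A^*(X)\big)=\al^\top\ep=|\al|^2 .
\]
Expanding the square gives $\|f^*-h_0\|_p^2=O(\delta M)$. By~\eqref{eq:plus}, the function $h=f^*-h_0-f$ therefore satisfies $\|h\|_+=O(\sqrt{\delta M})$. Moreover $h(X)=\ep-\K[w]\al$, so $\|h\|_M=O(\delta)$. Now~\eqref{eq:samp1} gives $\|h\|_2=O(\sqrt\delta\log^9M)$, and the first claim follows.
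\end{proof}

The active inputs contribute at most $rR_c$ to the entropy sum. The inert inputs supply the rest, so they are not pruned. If $R>0$, a positive fraction of their factors stays bounded away from zero.

\subsection{Few inputs: the spectrum near the interpolation scale}
From now on $R>R_c$, so that $d\asymp\log M$. Using Lemma~\ref{lem:rate}, define $\bar\beta$ and, for large $M$, $\beta=\beta(M)$ by
\[
\mc R(\bar\beta)=R,\qquad\mc R(\beta)=(\log M)/d .
\]
Then $\beta\to\bar\beta$. Write $s=s_\beta$, $\bar s=s_{\bar\beta}$, $Z=Z_\beta$, $V=V_\beta(s)$ and $D=D(\Sg)=|\Sg-s\bs1|$. We measure atoms in the unit $\theta$ given by
\begin{equation}\label{eq:theta}
\theta^\beta=\frac{Z(s)^d}{M\sin(\pi\beta)}\sqrt{\frac\pi{2dV}},\qquad\text{so that}\qquad\log\theta=d\mu_\beta(s)+O(\log d).
\end{equation}
Put $a_\Sg=\tau_\Sg/\theta$. The function
\[
n_\Sg(\xi)=\frac1M\sum_\om\frac{\xi a_\Sg(\om)}{1+\xi a_\Sg(\om)},\qquad\xi>0,
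\]
is increasing and concave. It is a smoothed count, divided by $M$, of the atoms larger than $\theta/\xi$. We evaluate it by the tilting method of Bahadur and Ranga Rao~\cite{BR}.

\begin{lemma}\label{lem:count}
The following hold uniformly over $\Sg\in[0,1]^d$ for large $M$.
\begin{itemize}
\item[(a)] $\sum_\om a_\Sg(\om)^\beta\le C\sqrt d\,M\e^{-cD^2}$.
\item[(b)] For each fixed $\xi>0$ we have $\xi^\beta\e^{-CD^2}-o(1)\le n_\Sg(\xi)\le\xi^\beta\e^{-cD^2}+o(1)$, with $c,C$ independent of $\xi$.
\item[(c)] $\sum_{\om_1+\dots+\om_4=0}\prod_{i=1}^4a_\Sg(\om_i)^{3\beta/4}\le M^{3-c_0}$ for a constant $c_0\in(0,1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $P=\prod_kZ(\Sigma_k)/Z(s)$. The function $Z\ge1$ is strongly concave and is smooth near its maximizer $s$, so $\e^{-CD^2}\le P\le\e^{-cD^2}$. The sum equals $\theta^{-\beta}Z(s)^dP$, and~\eqref{eq:theta} gives the claim.

(b) If $D^2>\sqrt d$, the claim follows from (a) and $x/(1+x)\le x^\beta$. Suppose $D^2\le\sqrt d$. Let $\om$ have law $\bigotimes_kq_{\beta,\Sigma_k}$, and let
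\[
Y=\log a_\Sg(\om)=\sum_k\log\tau_{\Sigma_k}(\omega_k)-\log\theta .
\]
The Mellin inversion formula $\frac x{1+x}=\frac12\int_\R\frac{x^{\beta+\im t}}{\sin\pi(\beta+\im t)}\,\mathrm dt$ and~\eqref{eq:theta} give
\begin{equation}\label{eq:mellin}
n_\Sg(\xi)=P\xi^\beta\sqrt{\frac{dV}{2\pi}}\int_\R\frac{\sin\pi\beta}{\sin\pi(\beta+\im t)}\,\xi^{\im t}\,\E\e^{\im tY}\,\mathrm dt .
\end{equation}
The summands of $Y$ have uniformly bounded third absolute moments. The functions $\mu_\beta$ and $V_\beta$ are bounded on $[0,1]$ and smooth near $s$. Since $\sum_k|\Sigma_k-s|\le\sqrt d\,D=o(d)$, we get
\[
|\E Y|\le C\sqrt d\,D+O(\log d),\qquad\Var Y=dV(1+o(1)).
\]
At least $d/2$ of the factors lie in a fixed compact subinterval of $(0,1)$. Each corresponding summand has three atoms of mass at least $c$, with offsets $0,\ell_1,\ell_2$. Therefore
\[
|\E\e^{\im tY}|\le\e^{-cd\,\Delta(t)},\qquad\Delta(t)=\sin^2(\ell_1t/2)+\sin^2(\ell_2t/2).
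\]
The integral of this bound over any unit interval is $O(d^{-1/2})$, and $|\sin\pi(\beta+\im t)|\ge c\e^{\pi|t|}$. So the range $|t|>t_1$ contributes $O(\e^{-\pi t_1})$ to~\eqref{eq:mellin}. On $|t|\le t_1$, assumption (A1) gives $\Delta(t)\ge c(t_1)t^2$. Substitute $t=u/\sqrt d$ there, apply Lyapunov's central limit theorem and dominated convergence, and then let $t_1\to\infty$. The result is
\[
n_\Sg(\xi)=P\xi^\beta\exp\Big(-\frac{(\E Y)^2}{2dV}\Big)+o(1),
\]
which implies both bounds.

(c) The sum equals $\theta^{-3\beta}\prod_kJ(\Sigma_k)$, where $J(t)=\sum_{j_1+\dots+j_4=0}\prod_i\tau_t(j_i)^{3\beta/4}$. Apply the inequality of arithmetic and geometric means,
\[
\prod_{i=1}^4x_i^{3/4}\le\frac14\sum_{i=1}^4\prod_{l\ne i}x_l,\qquad x_i=\tau_t(j_i)^\beta .
\]
Any three of the $j_i$ range freely, so $J(t)\le Z(t)^3$. For $t>0$ the inequality is strict, as one sees from a quadruple $(j,-j,l,-l)$ with $\tau(j)>\tau(l)>0$. For $t=0$ we have $Z(0)<Z(s)$. Hence $J(t)<Z(s)^3$ on all of $[0,1]$. By dominated convergence, $J$ is jointly continuous in $t$ and $\beta$. So $J\le\e^{-c}Z(s)^3$ for large $M$, and the sum is at most $C(\sqrt d\,M)^3\e^{-cd}$.
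\end{proof}

Set $L=M^{c_0/200}$, and let $b\le\min\{a_\Sg,L\}$ be a weight. Then $b\le La_\Sg^\beta$ and $b\le La_\Sg^{3\beta/4}$. Parts (a) and (c) give $\|b/M\|_1\le L^2$ and $\mc E(b/M)\le L^{-196}$. Proposition~\ref{prop:mp} with $\Lambda=L^2$ now shows that, uniformly in $\Sg$, $b$ and $\eta\ge1/L$,
\begin{equation}\label{eq:fixed}
\eta m+\frac1M\sum_\om\frac{mb(\om)}{1+mb(\om)}=1+O(1/L),\qquad m=m(b/M,\eta).
\end{equation}

\subsection{Few inputs: the limiting error and factors}
We first treat all factors near $s\bs1$ at once. We then show that the learned factors are among them.

\begin{proposition}\label{prop:local}
Let $\rho_M\to0$. In probability, uniformly over all $\Sg$ with $D(\Sg)\le\rho_M$,
\[
\theta g_M(\Sg)\to\sigma^2,\qquad\|f_\Sg-f\|_2^2\to\sigma^2(1/\bar\beta-1).
\]
\end{proposition}
\begin{proof}
All estimates below are uniform over $D(\Sg)\le\rho_M+1/M$. This range includes the grid points associated with the factors in the statement. Write $a=a_\Sg$. We have $\tau_\Sg=\e^{o(d)}\tau_{\bar s}^{\otimes d}$ uniformly on $\Z^d$. By~\eqref{eq:theta}, the formula $Z(s)=(1-s)^{\beta-1}$ and Lemma~\ref{lem:rate},
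\begin{equation}\label{eq:signal}
\|f\|_a^2\le\e^{o(d)}\theta(1-s)^{-d}=\exp\Big(-\frac d{\bar\beta}\big(R+\log(1-\bar s)\big)+o(d)\Big)\le M^{-c}.
\end{equation}
Fix $\Gamma=M^\lambda$, with $\lambda>0$ so small that $\Gamma\le L^{1/4}$ and $\Gamma\|f\|_a^2\to0$.

\textbf{Two stability bounds:}
We claim that w.h.p.
\begin{equation}\label{eq:apriori}
\K[\min\{a,1\}]\succeq\frac M\Gamma\I,\qquad\text{and}\qquad\|h\|_2^2\le\Gamma\|h\|_a^2\quad\text{whenever }h(X)=0 .
\end{equation}
For the first bound, take $\beta'\in(\beta_0,\bar\beta)$ and $q=q_{\beta',\bar s}$, so that $H(q)>R$. Let $T$ be the set where $d^{-1}\sum_k\log\tau_{\bar s}(\omega_k)$ lies within $\delta$ of $\mu_{\beta'}(\bar s)$. Then $q^{\otimes d}(T)\ge1-M^{-c}$ by the Cram\'er--Chernoff bound. Choose $\beta'$ close to $\bar\beta$ and then $\delta$ small. On $T$ we then have $q^{\otimes d}\le\e^{-d(H(q)-\delta)}\le M^{-1-c}$, and also $a\ge1/\Gamma$ by~\eqref{eq:theta}. Hence $\min\{a,1\}\ge\Gamma^{-1}M^{1+c}q^{\otimes d}1_T$, and Lemma~\ref{lem:identity} applies.

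For the second bound, let $w=\min\{a/\Gamma,1\}$. Lemma~\ref{lem:count}(a) gives $\|w\|_1\le C\sqrt d\,M\Gamma^{-\beta}\le M^{1-c}$. Therefore
\[
\|\hat h\|_1^2\le\|w\|_1\|h\|_w^2\le M^{1-c}\big(\|h\|_2^2+\Gamma\|h\|_a^2\big).
\]
Also $\|h\|_+^2\le\|h\|_a^2/\theta\le M^C\|h\|_a^2$. Inserting both estimates into~\eqref{eq:samp2} gives $\|h\|_2^2\le o(1)(\|h\|_2^2+\Gamma\|h\|_a^2)$, which proves~\eqref{eq:apriori}.

\textbf{The signal:}
Write $f_\Sg=h_f+h_\varepsilon$, where the two terms are the minimum-norm interpolants of $f(X)$ and $\ep$. Since $h_f$ is an orthogonal projection of $f$, both $\|h_f\|_a$ and $\|f-h_f\|_a$ are at most $\|f\|_a$. By~\eqref{eq:signal} and~\eqref{eq:apriori}, $\|h_f\|_a\to0$ and $\|f-h_f\|_2\to0$. As $\theta g_M(\Sg)=\|f_\Sg\|_a^2$, it remains to find the limits of $\|h_\varepsilon\|_a^2$ and $\|h_\varepsilon\|_2^2$.

\textbf{The error as a difference quotient:}
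For $t\ge0$ put $b_t=a/(1+ta)$ and
\[
\Psi(t)=\ep^\top\K[b_t]^{-1}\ep=\min\big\{\|h\|_a^2+t\|h\|_2^2:h(X)=\ep\big\}.
\]
Every competitor has the form $h_\varepsilon+h$ with $h(X)=0$, and then $\|h_\varepsilon+h\|_a^2=\Psi(0)+\|h\|_a^2$. The choice $h=0$ gives an upper bound. For a lower bound, use~\eqref{eq:apriori} and minimize $x^2/\Gamma+t(\|h_\varepsilon\|_2-x)^2$ over $x=\|h\|_2$. We obtain
\begin{equation}\label{eq:quotient}
\frac t{1+t\Gamma}\|h_\varepsilon\|_2^2\le\Psi(t)-\Psi(0)\le t\|h_\varepsilon\|_2^2 .
\end{equation}

\textbf{Evaluation of the quotient:}
Let $t_0=L^{-1/2}$ and $t\in\{t_0,2t_0\}$. Then $\frac12\min\{a,1\}\le b_t\le\min\{a,L\}$. For $m_t=m(b_t/M,1/L)$, equation~\eqref{eq:fixed} reads
\[
\frac{m_t}L+\frac{m_t}{m_t+t}\,n_\Sg(m_t+t)=1+O(1/L).
\]
By Lemma~\ref{lem:count}(b), $n_\Sg(\xi)\to\xi^{\bar\beta}$. By concavity, these functions and their derivatives converge locally uniformly. The left side above is increasing in $m_t$, so $m_t\to1$. Consequently $n_\Sg(m_t+t)=1+t+o(t_0)$. Subtracting these relations for the two values of $t$ and using the mean value theorem gives
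\[
m_{2t_0}-m_{t_0}=t_0\big(1/\bar\beta-1+o(1)\big).
\]
By~\eqref{eq:apriori}, adding $(M/L)\I$ to $\K[b_t]$ changes $\Psi(t)$ by a factor $1+O(\Gamma/L)$. Apply Lemma~\ref{lem:conc} with $w=b_t/M$, $\eta=1/L$ and $\delta=L^{-2}$. It follows that w.h.p.\ $\Psi(t)=\sigma^2m_t+o(t_0)$ at all grid points in the range. Passing from $\Sg$ to its grid point changes $a$, $b_t$ and $\Psi(t)$ by factors $1+O(1/M)$, because all $\Sigma_k$ are bounded away from $0$ and $1$. Hence, uniformly over $D(\Sg)\le\rho_M$,
\[
\Psi(t_0)\to\sigma^2,\qquad\frac{\Psi(2t_0)-\Psi(t_0)}{t_0}\to\sigma^2(1/\bar\beta-1).
\]
Since $t_0\Gamma\to0$, \eqref{eq:quotient} shows that the quotient equals $(1+o(1))\|h_\varepsilon\|_2^2$. It then also shows that $\|h_\varepsilon\|_a^2=\Psi(0)\to\sigma^2$.
\end{proof}

\begin{theorem}\label{thm:tempered}
Assume \textup{(A1)--(A4)} and $R>R_c$. Let $\bar\beta\in(\beta_0,1)$ solve $\mc R(\bar\beta)=R$. Then, in probability,
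\[
\|f^*-f\|_2^2\to\sigma^2\Big(\frac1{\bar\beta}-1\Big),\qquad
\max_{k\in[d]}\Big|\Sigma_k^*-\frac1{1+\e^{-H_{\bar\beta}}}\Big|\to0,
\]
and
\[
\frac1d\log\frac{g_M(\Sg^*)}M\to E(R)\coloneqq\Big(\frac1{\bar\beta}-1\Big)\Big(R-\log\big(1+\e^{H_{\bar\beta}}\big)\Big)>0 .
\]
\end{theorem}
\begin{proof}
Fix $\rho>0$. With $c$ from Lemma~\ref{lem:count}(b), choose $\xi>1$ such that $\xi\e^{-c\rho^2}<1$. Let $D(\Sg)\ge\rho$, and apply~\eqref{eq:fixed} with $b=\min\{a_\Sg,L\}$ and $\eta=1/d$. If $m\le\xi$, then its left side is at most $\xi/d+n_\Sg(\xi)\le\xi\e^{-c\rho^2}+o(1)$, which is impossible for large $M$. Hence $m(b/M,1/d)>\xi$.

By Lemma~\ref{lem:count}(a), the matrix $\K[a_\Sg]-\K[b]$ has rank at most $\#\{a_\Sg>L\}\le C\sqrt d\,ML^{-\beta}=o(M/d)$. So $m(a_\Sg/M,1/d)\ge\xi-o(1)$. Apply Lemma~\ref{lem:conc} with $\delta=d^{-2}$ at all grid points, and then use~\eqref{eq:grid}. W.h.p.,
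\[
\theta g_M(\Sg)=\y^\top\K[a_\Sg]^{-1}\y\ge\sigma^2\xi-o(1)\qquad\text{for all }\Sg\in(0,1)^d\text{ with }D(\Sg)\ge2\rho .
\]
On the other hand, $\theta g_M(\Sg^*)\le\theta g_M(s\bs1)+\theta\to\sigma^2$ by Proposition~\ref{prop:local}. Therefore $D(\Sg^*)<2\rho$ w.h.p.

Since $\rho$ was arbitrary, $D(\Sg^*)\le\rho_M$ w.h.p.\ for some sequence $\rho_M\to0$. As $s\to\bar s$, this gives the limit of the factors. Proposition~\ref{prop:local} gives the limit of the error and shows that $\theta g_M(\Sg^*)\to\sigma^2$. By~\eqref{eq:theta}, the last limit is $-R-\mu_{\bar\beta}(\bar s)$, which was evaluated in the proof of Lemma~\ref{lem:rate}.
\end{proof}

The limit of the factors depends on neither $f$ nor $\sigma$. In this regime, any fixed noise level gives an inert input the same limiting factor as the most influential one.

\medskip
\textbf{Connection to source coding}\\
Put $\rho=1/\beta-1$. The derivative of $\rho\,[R-\log(1+\e^{H_\beta})]=\rho R-(1+\rho)\psi(\beta)$ with respect to $\rho$ is $R-\mc R(\beta)$. Hence
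\[
E(R)=\max_{\rho\ge0}\ \rho\,\Big[R-\log\big(1+\e^{H_{1/(1+\rho)}}\big)\Big],
\]
and this expression vanishes for $R\le R_c$. The logarithm is the largest R\'enyi entropy of order $1/(1+\rho)$ among the measures $\tau_s$. So $E$ has the form of the error exponent in fixed-length source coding~\cite{CK}. Its slope is the maximizing $\rho$, and the two theorems combine into one formula,
\[
\|f^*-f\|_2^2\to\sigma^2E'(R),\qquad R\ne R_c .
\]

\section{Case study: Korobov kernels}\label{sec:case}
Let $\tau(j)=|j|^{-\alpha}/(2\zeta(\alpha))$ for $j\ne0$, where $\alpha>1$. The TSK spaces are then weighted Korobov spaces. Assumption (A1) holds with $\beta_0=1/\alpha$, because $\log2/\log3$ is irrational. We have
\[
H_\beta=\frac{\log(2\zeta(\alpha\beta))-\beta\log(2\zeta(\alpha))}{1-\beta},\qquad
H_1=\log(2\zeta(\alpha))-\alpha\frac{\zeta'(\alpha)}{\zeta(\alpha)} .
\]
For $\alpha=2$, which corresponds to mixed smoothness one, $H_1\approx2.331$ and $\e^{R_c}\approx11.3$. If $M$ grows like $B^d$, the learned interpolant is consistent for $1<B<\e^{R_c}$ and inconsistent for $B>\e^{R_c}$. In the second case, the common limit of the factors exceeds $s_1\approx0.911$.

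As $R$ increases from $R_c$ to infinity, the limiting squared error rises continuously from $0$ to $(\alpha-1)\sigma^2$. The upper end is the value predicted in~\cite{Mal} for a kernel with eigenvalues $j^{-\alpha}$.

\section{Conclusion and outlook}
On noisy data, norm minimization turns inert inputs into a regularizer. Each input can supply at most $\log(1+\e^{H(\tau)})$ of spectral entropy, and consistency requires a total of about $\log M$. When that much is available, the method finds it without knowing the noise level. When it is not, the method uses every input equally, and the limiting factors no longer describe the target.

Several cases remain open. The theorems do not cover $R=R_c$, dimensions $d=o(\log M)$, or $d$ comparable to $M$. They are asymptotic, the exponent in Theorem~\ref{thm:benign} is not optimized, and the cost of minimizing $g_M$ is not addressed. The proofs use that both the kernel and the input distribution are translation invariant. For Gaussian kernels with nonuniform inputs, regions of high density may dominate the objective and shift the threshold. It would also be useful to know whether the factors identify the active inputs when $R<R_c$.

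\end{document}
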